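\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\T}{\top}
\newcommand{\op}{\mathsf{op}}
\newcommand{\Frob}{\mathsf{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\Ah}{\hat{A}}
\newcommand{\Tt}{\Theta^{*\top}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{SONIC: a short proof of local consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SONIC is a high-dimensional vector autoregression in which the nodes of a community respond
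to the same few influencers. Chen, H\"ardle and Klochkov showed that its penalized risk has a
locally optimal clustering at which the estimator is consistent and selects the right
influencers, even with missing observations. We give a short proof by checking that the true
clustering is such a point. Moving one node raises a $K$-means term by an explicit amount, and
a translation of the LASSO solution shows that the remaining terms cannot compensate. The only
outside tools are the scalar inequalities of Chernoff and Bernstein. The argument improves the
error bound by a factor $\sqrt K$ and needs no balance between cluster sizes. We also make
precise two points that the original statement leaves implicit: the dependence of one constant
on the cluster separation, and the meaning of the estimator when the estimated covariance is
indefinite.
\end{abstract}

\noindent\emph{JEL codes}: C13, C32, C38, C55

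\section{Introduction}

Suppose that each of the $N$ nodes of a network emits one number per period, and that the
resulting vectors follow the autoregression
\[
  Y_t=\Theta^*Y_{t-1}+W_t,\qquad t=1,\dots,T .
\]
The operator has $N^2$ entries, so a short sample is informative only under structural
restrictions. In the SONIC model of \citet{chk}, CHK below, the nodes form $K$ communities.
The members of a community share one row of $\Theta^*$, and this row has at most $s$ nonzero
entries. CHK fit a LASSO for a given clustering and search over clusterings by moving one node
at a time. Their main result (Theorem~3.7; we use the numbering of the arXiv version) provides
a local optimum of this search with the correct support and a small estimation error.

We are not aware of another proof of that theorem. Group recovery in a different network
autoregression is established by \citet{zhu} for a known adjacency matrix and by
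\citet{andreou} for an unknown one. \citet{jalali} and \citet{dalle} treat sparse
autoregressions with missing entries, but without communities and under stronger conditions on
the innovations.

The proof of CHK adapts the dictionary learning analysis of \citet{gribonval}. It involves
\begin{itemize}
\item operator norm bounds for the covariance estimators, obtained from a matrix Bernstein
inequality and decoupling;
\item a closed formula for the LASSO on a whole ball of clusterings, with perturbation bounds
for the inverse matrices in this formula;
\item five lemmata on the geometry of clusterings, a growth bound and a uniform deviation bound
on the ball, and a check that the minimizer over the ball stays away from its boundary.
\end{itemize}

Our observation is that the local optimum need not be searched for, because the true clustering
is one. It is then enough to analyze the LASSO at a single clustering and to bound the effect
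of a single move. For the latter we do not solve the LASSO at the neighbouring clustering. We
translate its solution, whatever it is, into a candidate for the true clustering, and find that
the risk goes down. Both steps use only coordinatewise deviation bounds.

Several ingredients are borrowed. Verifying that an oracle estimator is a local minimizer is a
familiar strategy in nonconvex regression, see \citet{kim}. The formula for the cost of one
move in $K$-means underlies the method of \citet{hartigan}, see also \citet{telgarsky} and,
for a recent study of its fixed points, \citet{lederman}. Our support argument is a primal use
of the exact recovery condition of \citet{tropp}; related results for corrupted designs are in
\citet{datta} and \citet{loh17}. In the deviation bound we condition on the pattern of missing
entries, as \citet{dalle} do, and we take the expansion in lags and the splitting of time
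indices from Appendix~A of CHK.

Section~\ref{sec:model} recalls the model, states the theorem and compares it with the original.
Section~\ref{sec:conclusion} sums up, and Section~\ref{sec:proof} contains the entire proof.
Appendix~\ref{sec:example}, which the proof does not use, shows why one constant has to depend
on the cluster separation.

\section{The SONIC model}\label{sec:model}

\subsection{Notation}

Let $N\ge2$ and $[N]=\{1,\dots,N\}$, and let $e_1,\dots,e_N$ be the standard basis. We write
$\|x\|$ for the Euclidean norm, and $\|M\|_\op$ and $\|M\|_\Frob$ for the spectral and
Frobenius norms. Further, $\|M\|_{\infty,\infty}=\max_{i,l}|M_{il}|$,
$\|M\|_{1,\infty}=\max_i\sum_l|M_{il}|$ and $\|M\|_{1,1}=\sum_{i,l}|M_{il}|$. Index sets in
subscripts denote subvectors and submatrices. For a random variable,
$\|X\|_{\psi_j}=\inf\{a>0:\E\exp(|X/a|^j)\le2\}$.

\subsection{Influencers and communities}

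A clustering $\CC=(C_1,\dots,C_K)$ is a partition of $[N]$. The distance $d(\CC,\CC')$ is the
least number of nodes that must change cluster to turn $\CC$ into $\CC'$, up to relabeling.
For $B\subset[N]$ put $z_B=|B|^{-1/2}\sum_{i\in B}e_i$, with $z_\emptyset=0$, and let
$Z_\CC=[z_{C_1},\dots,z_{C_K}]$. The model is
\[
  \Theta^*=Z_{\CC^*}V^{*\T},\qquad V^*=[v_1^*,\dots,v_K^*]\in\R^{N\times K}.
\]
We set $z_j^*=z_{C_j^*}$, $n_j=|C_j^*|\ge1$ and $n^*=\max_jn_j$. The support $\Lambda_j$ of
$v_j^*$ is the set of influencers of community $j$.

\subsection{Missing observations and the estimator}

The value $Y_{it}$ is seen when $\delta_{it}=1$. The $\delta_{it}$, which we call the mask, are
Bernoulli variables with means $p_i\ge p_{\min}>0$, independent of each other and of the
innovations. Let $\hat p_i=T^{-1}\sum_t\delta_{it}$. Building on \citet{lounici}, CHK estimate
$\Sigma=\E Y_tY_t^\T$ and $A=\E Y_tY_{t+1}^\T=\Sigma\Tt$ by
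\begin{equation}\label{eq:cov}
  \Sh_{il}=\sum_{t=1}^T\frac{\delta_{it}\delta_{lt}}{T\hat p_i\hat p_l}\,Y_{it}Y_{lt},
  \qquad
  \Ah_{il}=\sum_{t=1}^{T-1}\frac{\delta_{it}\delta_{l,t+1}}{(T-1)\hat p_i\hat p_l}\,
  Y_{it}Y_{l,t+1},
\end{equation}
except that the denominator in $\Sh_{ii}$ is $T\hat p_i$. The penalized risk and its profile are
\[
  R_\lambda(V;\CC)=\tfrac12\Tr(V^\T\Sh V)-\Tr(V^\T\Ah Z_\CC)+\lambda\|V\|_{1,1},
  \qquad F_\lambda(\CC)=\min_VR_\lambda(V;\CC),
\]
and $\hat V_{\CC,\lambda}$ denotes a minimizer. A clustering $\hat\CC$ is \emph{locally optimal}
if $F_\lambda(\hat\CC)\le F_\lambda(\CC)$ whenever $d(\CC,\hat\CC)\le1$.

\begin{remark}\label{rem:psd}
CHK treat the minimization in $V$ as a convex problem, and their Appendix~B assumes
$\Sh\succeq0$. In that case, which includes all fully observed samples, we use the definition
above unchanged. With missing entries $\Sh$ can have a negative eigenvalue
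\citep[see][]{loh12}. Then $R_\lambda$ is unbounded below and has no global minimizer. To cover
these samples too, we take the minimum locally, around the population solution $\Tt Z_\CC$.
Thus the columns of $V$ range over
\[
  v_j\in\Tt z_{C_j}+\UU,\qquad
  \UU=\begin{cases}\R^N&\text{if }\Sh\succeq0,\\ \{u:\|u\|_1\le1\}&\text{otherwise.}\end{cases}
\]
In both cases $\hat V_{\CC^*,\lambda}$ will be a strict local minimizer of the unrestricted
risk. Remark~\ref{rem:coco} gives an alternative that does not refer to $\Theta^*$.
\end{remark}

\subsection{Local consistency result}

\subsubsection*{Conditions}

The following are Assumptions 1--4 of CHK. We omit their bounds $\min_jn_j/n^*\ge\alpha$ and
$\sigma_{\max}/\sigma_{\min}\le\kappa$, which we do not need.

\begin{assumption}\label{as:1}
$\|\Theta^*\|_\op\le\gamma<1$ and $Y_t=\sum_{k\ge0}(\Theta^*)^kW_{t-k}$. The $W_t$ are
independent and centered, have a common covariance $S$, and satisfy
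$\|x^\T W_t\|_{\psi_2}\le L(x^\T Sx)^{1/2}$ for all $x\in\R^N$.
\end{assumption}

\begin{assumption}\label{as:2}
$V^{*\T}\Sigma V^*\succeq a_0I_K$, $|\Lambda_j|\le s$, and $|v^*_{ij}|\ge\tau_0s^{-1/2}$ for all
$j$ and $i\in\Lambda_j$, where $a_0,\tau_0>0$.
\end{assumption}

\begin{assumption}\label{as:3}
$\|\Sigma\|_\op\le\sigma_{\max}$, and $\Sigma_{\Lambda_j,\Lambda_j}\succeq\sigma_{\min}I$ for
all $j$, where $\sigma_{\min}>0$.
\end{assumption}

\begin{assumption}\label{as:4}
$\|\Sigma_{\Lambda_j^c,\Lambda_j}\Sigma_{\Lambda_j,\Lambda_j}^{-1}\|_{1,\infty}\le1/4$ for all $j$.
\end{assumption}

Since $\|V^*\|_\op=\|\Theta^*\|_\op<1$, we have $\|v_j^*\|\le1$, $\|v_j^*\|_1\le\sqrt s$ and
$a_0\le\sigma_{\max}$. Put
\[
  \eps=\sqrt{\frac{\log N}{Tp_{\min}^2}} .
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:4} there exist $c,C>0$, depending only on $L$ and
$\gamma$, with the following property. If
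\begin{equation}\label{eq:size}
  \sqrt{sn^*}\,\eps\le c\,a_0/\sigma_{\max},
\end{equation}
then with probability at least $1-1/N$, simultaneously for all $\lambda$ with
\begin{equation}\label{eq:range}
  C\sigma_{\max}\eps\le\lambda\le c\,(a_0\wedge\sigma_{\min}\tau_0)\,s^{-1},
\end{equation}
the clustering $\hat\CC=\CC^*$ is locally optimal, the matrix $\hat V_{\hat\CC,\lambda}$ is
unique and has the same support as $V^*$, and
\[
  \|Z_{\hat\CC}\hat V_{\hat\CC,\lambda}^\T-\Theta^*\|_\Frob\le3\sigma_{\min}^{-1}\sqrt{Ks}\,\lambda .
\]
\end{theorem}

For comparison, Theorem~3.7 of CHK assumes
\begin{equation}\label{eq:chk}
\begin{gathered}
  \sqrt{sn^*}\,\eps\le c,\qquad \sqrt s\,\eps\log T\le c,\qquad N\ge(C\alpha^2\vee\kappa)K,\\
  C\sigma_{\max}\eps\vee\frac{C\alpha^2K}{N}\le\lambda\le
  c\Bigl(\frac{a_0^2}{\kappa^4\sigma_{\max}K^2}\wedge\sigma_{\min}\tau_0\Bigr)s^{-1}.
\end{gathered}
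\end{equation}
It asserts, with the same probability, that some locally optimal clustering gives the exact
support and an error of at most
\begin{equation}\label{eq:chkbound}
  \Bigl\{3\sigma_{\min}^{-1}\sqrt{Ks}
  +\frac{C\gamma}{a_0}\Bigl(\frac{\sigma_{\max}}{\sigma_{\min}}\Bigr)^2K\sqrt s\Bigr\}\lambda .
\end{equation}
As $a_0\le\sigma_{\max}$ and $\kappa\ge1$, the range \eqref{eq:range} contains the range in
\eqref{eq:chk}, and our bound is the first term of \eqref{eq:chkbound}. Hence
Theorem~\ref{thm:main} contains the theorem of CHK, with the first constant in \eqref{eq:chk}
understood as follows.

\begin{remark}\label{rem:constant}
CHK regard $a_0$, $\kappa$ and related quantities as constants, and their statement lists only
the dependence of $c$ on $L$ and $\gamma$. The form of the first condition that their proof
uses (Lemma~7.10 there) is
\[
  \sqrt{sn^*}\,\eps\le c\,a_0\sigma_{\min}/\sigma_{\max}^2 ,
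\]
which implies \eqref{eq:size}. Some dependence on $a_0/\sigma_{\max}$ is unavoidable:
Appendix~\ref{sec:example} shows that the statement is false without it.
\end{remark}

At the smallest admissible $\lambda$ the error is of order $\sqrt{Ks}\,\eps$, against
$K\sqrt s\,\eps$ in \eqref{eq:chkbound}. This is the rate that CHK obtain when the communities
are known.

\section{Conclusion}\label{sec:conclusion}

The sample size required by the local consistency theorem for SONIC is already large enough to
hold every single node in its own community. Using this directly shortens the proof and removes
a factor $\sqrt K$ from the bound. As in CHK, the result is local. It does not say that a greedy
search from an arbitrary starting point finds this optimum.

\section{Proof of the main result}\label{sec:proof}

Throughout, $q(x)=x^\T\Sh x$ and $\Xi=\Ah-\Sh\Tt$. The matrix $\Xi$ is the error in the
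empirical version of the identity $A=\Sigma\Tt$.

\subsection{A preliminary lemma}

We use two classical inequalities. By Chernoff's bound, a binomial variable with mean $\mu$
lies within $x\mu$ of $\mu$ with probability at least $1-2e^{-x^2\mu/3}$, for $0<x\le1$.
Bernstein's inequality \citep[Theorem~2.8.1]{vershynin}, after integration of the tail, gives
for independent $X_t$ and $r\ge1$
\begin{equation}\label{eq:bernstein}
  \Bigl\|\sum_t(X_t-\E X_t)\Bigr\|_{L_r}\lesssim
  \Bigl(r\sum_t\|X_t\|_{\psi_1}^2\Bigr)^{1/2}+r\max_t\|X_t\|_{\psi_1},
\end{equation}
with an absolute constant. Recall also that $\|XX'\|_{\psi_1}\le\|X\|_{\psi_2}\|X'\|_{\psi_2}$
\citep[Lemma~2.7.7]{vershynin}. Below, $\lesssim$ hides factors that depend only on $L$ and
$\gamma$.

\begin{lemma}\label{lem:dev}
Let $\eps\le1/20$. There is $C_0=C_0(L,\gamma)\ge1$ such that, for
$\Delta=C_0\sigma_{\max}\eps$, with probability at least $1-1/N$,
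\begin{equation}\label{eq:event}
  \|\Sh-\Sigma\|_{\infty,\infty}\le\Delta,\qquad
  \|\Xi\|_{\infty,\infty}\le\Delta,\qquad
  \max_j\|\Xi z_j^*\|_\infty\le\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Put $T_0=Tp_{\min}^2$, and let $(\hat M,M,h)$ be $(\Sh,\Sigma,0)$ or $(\Ah,A,1)$. Then
$M=\E Y_tY_{t+h}^\T$ and $\|M\|_\op\le\sigma_{\max}$. By \eqref{eq:cov},
$\hat M_{il}=\sum_tw_{ilt}Y_{it}Y_{l,t+h}$ with weights that depend only on the mask.

Split each of the $2N^2$ counts $\sum_{t\le T-h}\delta_{it}\delta_{l,t+h}$, which include the
$T\hat p_i$, into even and odd $t$. Each half is binomial with mean at least $T_0/4$. By
Chernoff's bound, all counts are within a factor $1\pm10\eps$ of their means, except with
probability $8N^2N^{-8}\le1/(2N)$. For such a mask,
\begin{equation}\label{eq:weights}
  0\le w_{ilt}\lesssim1/T_0,\qquad\Bigl|\sum_tw_{ilt}-1\Bigr|\lesssim\eps .
\end{equation}
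We condition on this mask, which leaves the law of the innovations unchanged.

Fix $i$ and a vector $b$ with $\|b\|\le1$, and set $b^{(t)}=(w_{ilt}b_l)_{l\le N}$. Then
\[
  (\hat Mb)_i=\sum_tY_{it}\,Y_{t+h}^\T b^{(t)},\qquad
  \max_t\|b^{(t)}\|\lesssim1/T_0,\qquad\sum_t\|b^{(t)}\|^2\lesssim1/T_0 .
\]
By \eqref{eq:weights} and the Cauchy--Schwarz inequality,
$|\E(\hat Mb)_i-(Mb)_i|\lesssim\eps\sum_l|M_{il}b_l|\le\sigma_{\max}\eps$. To bound the
fluctuation, expand
\[
  (\hat Mb)_i=\sum_{k,m\ge0}\sum_tX_t^{km},\qquad
  X_t^{km}=\bigl\langle e_i,(\Theta^*)^kW_{t-k}\bigr\rangle
           \bigl\langle b^{(t)},(\Theta^*)^mW_{t+h-m}\bigr\rangle .
\]
As $S\preceq\Sigma$, we have $\|X_t^{km}\|_{\psi_1}\le L^2\sigma_{\max}\gamma^{k+m}\|b^{(t)}\|$.
For fixed $k,m$, two terms share an innovation only if their indices $t$ differ by
$\nu=|k+h-m|$. So the terms are independent if $\nu=0$, and otherwise the parity of
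$\lfloor t/\nu\rfloor$ divides them into two families of independent variables. Apply
\eqref{eq:bernstein} with $r=7\log N$ to each family and add up:
\[
  \|(\hat Mb)_i-\E(\hat Mb)_i\|_{L_r}\lesssim
  \sigma_{\max}\sum_{k,m\ge0}\gamma^{k+m}\bigl(\sqrt{r/T_0}+r/T_0\bigr)\lesssim\sigma_{\max}\eps .
\]
By Markov's inequality, $|((\hat M-M)b)_i|\lesssim\sigma_{\max}\eps$ except with probability
$e^{-r}=N^{-7}$.

Take the union over both $M$, all $i$, and all $b$ among the $e_l$, $z_j^*$ and $v_j^*$. This
costs at most $6N^{-5}\le1/(2N)$. The claim follows, since $\Xi=(\Ah-A)-(\Sh-\Sigma)\Tt$,
where $\Tt z_j^*=v_j^*$ and $\Tt e_l=v_j^*/\sqrt{n_j}$ for $l\in C_j^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $C=10C_0$ and $c=1/(200C_0)$. Then \eqref{eq:size} and \eqref{eq:range} give $\eps\le1/20$
and
\begin{equation}\label{eq:small}
  10\Delta\le\lambda\le\frac{a_0\wedge\sigma_{\min}\tau_0}{200\,s},\qquad
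  \sqrt{sn^*}\,\Delta\le\frac{a_0}{200}.
\end{equation}
We work on the event \eqref{eq:event}, which does not depend on $\lambda$. The rest of the
argument is deterministic.

The risk is a sum over the columns of $V$. Write a column as $v=\Tt z+u$, where $z$ is the
corresponding column of $Z_\CC$. Since $\Ah z=\Sh\Tt z+\Xi z$, completing the square gives
\[
  \tfrac12q(v)-v^\T\Ah z+\lambda\|v\|_1=-\tfrac12q(\Tt z)+G(u,z),
\]
where
\[
  G(u,z)=\tfrac12q(u)+\lambda\|\Tt z+u\|_1-(\Tt z+u)^\T\Xi z .
\]
Therefore
\begin{equation}\label{eq:split}
  F_\lambda(\CC)=-\frac12\sum_{j=1}^Kq(\Tt z_{C_j})+\sum_{j=1}^K\min_{u\in\UU}G(u,z_{C_j}).
\end{equation}
Up to an additive constant, the first term is the $K$-means criterion for the rows of
$\Theta^*$, with $q/2$ in place of the squared distance.

We begin with the LASSO at the true clustering.

\begin{lemma}\label{lem:lasso}
For each $j$, the function $G(\cdot,z_j^*)$ has a unique minimizer $u$ on $\UU$. It satisfies
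$\|u\|\le3\sigma_{\min}^{-1}\sqrt s\,\lambda$, and $v_j^*+u$ has support $\Lambda_j$.
\end{lemma}

\begin{proof}
Write $G=G(\cdot,z_j^*)$, $\Lambda=\Lambda_j$ and $m=|\Lambda|$. From
$m\tau_0s^{-1/2}\le\|v_j^*\|_1\le\sqrt s$ and \eqref{eq:small} we get
$m\lambda\le\sigma_{\min}/200$.

Let $u$ be any minimizer of $G$ on the ball $\{\|u\|_1\le1\}$, and put $y=\|u_{\Lambda^c}\|_1$.
Let $u'$ be the $\Sigma$-orthogonal projection of $u$ onto the vectors supported on $\Lambda$:
\[
  u'_\Lambda=u_\Lambda+\Sigma_{\Lambda,\Lambda}^{-1}\Sigma_{\Lambda,\Lambda^c}u_{\Lambda^c},
  \qquad u'_{\Lambda^c}=0 .
\]
Assumption~\ref{as:4} gives $\|u'_\Lambda-u_\Lambda\|_1\le y/4$, so
\[
  \|u'\|_1\le1,\qquad\|u-u'\|_1\le\tfrac54y,\qquad
  \|v_j^*+u'\|_1\le\|v_j^*+u\|_1-\tfrac34y .
\]
Since $(u')^\T\Sigma u'\le u^\T\Sigma u$, we also have
$q(u)-q(u')\ge(u-u')^\T(\Sh-\Sigma)(u+u')\ge-2\Delta\|u-u'\|_1$. Together with
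$\|\Xi z_j^*\|_\infty\le\Delta$, this yields
\[
  0\ge G(u)-G(u')\ge\tfrac34\lambda y-2\Delta\|u-u'\|_1\ge\tfrac12\lambda y .
\]
Hence $u$ is supported on $\Lambda$.

For vectors $x$ supported on $\Lambda$ we have
$q(x)\ge(\sigma_{\min}-m\Delta)\|x\|^2\ge0.9\,\sigma_{\min}\|x\|^2$. So $G$ is strictly convex on
these vectors, and $u$ is unique. Moreover, $G(u)\le G(0)$ gives
\[
  0.45\,\sigma_{\min}\|u\|^2\le(\lambda+\Delta)\|u\|_1\le1.1\,\lambda\sqrt m\,\|u\| .
\]
Thus $\|u\|\le3\sigma_{\min}^{-1}\sqrt m\,\lambda<\tau_0s^{-1/2}$, and no nonzero coordinate of
$v_j^*$ is cancelled. Finally, $\|u\|_1\le3m\lambda/\sigma_{\min}<1$, so $u$ is a strict local
minimizer of $G$ on $\R^N$. If $\UU=\R^N$, then $G$ is convex and $u$ is its only global
minimizer.
\end{proof}

Next we move one node.

\begin{lemma}\label{lem:move}
Let $\CC$ be obtained from $\CC^*$ by moving one node from $C_k^*$ to $C_l^*$, $l\ne k$, and let
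$n=n_k\wedge n_l$. Then $F_\lambda(\CC)-F_\lambda(\CC^*)\ge a_0/(20n)$.
\end{lemma}

\begin{proof}
Only the summands $j=k,l$ in \eqref{eq:split} change. For these $j$ write $z_j=z_{C_j}$, and let
$\theta_j=v_j^*/\sqrt{n_j}$ be the row of $\Theta^*$ shared by $C_j^*$. Note that
$\|\theta_j\|_1\le\sqrt{s/n}$.

\emph{The first term of \eqref{eq:split}.} We have $\Tt z_j^*=\sqrt{n_j}\,\theta_j$,
$\Tt z_k=\sqrt{n_k-1}\,\theta_k$ and $\Tt z_l=(n_l\theta_l+\theta_k)/\sqrt{n_l+1}$. So this term
increases by
\[
  \frac12\Bigl\{q(\theta_k)+n_lq(\theta_l)-\frac{q(n_l\theta_l+\theta_k)}{n_l+1}\Bigr\}
  =\frac{n_l}{2(n_l+1)}\,q(\theta_k-\theta_l),
\]
which is Hartigan's formula. By Assumption~\ref{as:2} and \eqref{eq:small},
\[
  q(\theta_k-\theta_l)\ge a_0\Bigl(\frac1{n_k}+\frac1{n_l}\Bigr)-\Delta\|\theta_k-\theta_l\|_1^2
  \ge\frac{a_0-4s\Delta}{n}\ge\frac{0.8\,a_0}{n}.
\]
The increase is therefore at least $0.2\,a_0/n$.

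\emph{The second term of \eqref{eq:split}.} Adding one node to a set $B$ of size $m\ge0$ changes
$z_B$ by a vector of $\ell_1$-norm $\sqrt m-(m-1)/\sqrt{m+1}\le2/\sqrt{m+1}$. So for
$j\in\{k,l\}$ the vector $\eta=z_j-z_j^*$ has $\|\eta\|_1\le2/\sqrt n$. It is supported on
$C_k^*\cup C_l^*$, whence
\[
  \|\Tt\eta\|_1\le2\sqrt s/n,\qquad\|\Xi\eta\|_\infty\le2\Delta/\sqrt n .
\]
In particular $\|\Tt z_j\|_1\le3\sqrt s$ and $\|\Xi z_j\|_\infty\le3\Delta\le0.3\lambda$.

The function $G(\cdot,z_j)$ has a minimizer $u$ on $\UU$, and $v=\Tt z_j+u$ satisfies
$\|v\|_1\le6\sqrt s$. This is clear if $\UU$ is the unit ball. If $\Sh\succeq0$, it follows from
$G(0,z_j)\le3.9\lambda\sqrt s$ and the bound $G(x,z_j)\ge0.7\lambda\|\Tt z_j+x\|_1$, valid for
all $x$.

Now use the same $u$ at the true clustering. This replaces $v$ by $v-\Tt\eta$ and leaves $q(u)$
unchanged, so
\begin{align*}
  G(u,z_j^*)-G(u,z_j)
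  &=\lambda\bigl(\|v-\Tt\eta\|_1-\|v\|_1\bigr)+(\Tt\eta)^\T\Xi z_j^*+v^\T\Xi\eta\\
  &\le(\lambda+\Delta)\frac{2\sqrt s}{n}+\frac{12\sqrt s\,\Delta}{\sqrt n}
  \le\frac{3\sqrt s\,\lambda+12\sqrt{sn^*}\,\Delta}{n}\le\frac{0.075\,a_0}{n}.
\end{align*}
Hence the move lowers each of the two minima by at most $0.075\,a_0/n$. In total,
$F_\lambda(\CC)-F_\lambda(\CC^*)\ge(0.2-0.15)\,a_0/n$.
\end{proof}

Since $F_\lambda$ is invariant under relabeling, Lemma~\ref{lem:move} shows that $\CC^*$ is
locally optimal. Lemma~\ref{lem:lasso} gives uniqueness and the support of
$\hat V_{\CC^*,\lambda}$. As $Z_{\CC^*}$ has orthonormal columns, it also gives
\[
  \|Z_{\CC^*}\hat V_{\CC^*,\lambda}^\T-\Theta^*\|_\Frob
  =\|\hat V_{\CC^*,\lambda}-V^*\|_\Frob\le3\sigma_{\min}^{-1}\sqrt{Ks}\,\lambda .
\]
This proves Theorem~\ref{thm:main}.\qed

\begin{remark}\label{rem:coco}
Following \citet{datta}, one can replace $\Sh$ by a nearest positive semidefinite matrix in the
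norm $\|\cdot\|_{\infty,\infty}$. On the event \eqref{eq:event} no entry changes by more than
$\Delta$, because $\Sigma$ is a candidate. So \eqref{eq:event} persists with $2\sqrt s\,\Delta$
in place of $\Delta$. Theorem~\ref{thm:main} therefore holds for this always convex estimator,
with $2\sqrt s\,\eps$ in place of $\eps$.
\end{remark}

\appendix

\section{The constant in the sample size condition}\label{sec:example}

Fix any $c,C>0$. We construct fully observed models, with $L,\gamma,\tau_0,\alpha,\kappa$
absolute constants, that satisfy \eqref{eq:chk} and have the following property. With
probability tending to one, no locally optimal clustering achieves both the exact support and
the bound \eqref{eq:chkbound}. This justifies Remark~\ref{rem:constant}.

\emph{The models.} Let $K=s=2$, $n_1=n_2=n\to\infty$, $W_t\sim\mathcal N(0,I)$ and
$\tau=(c\wedge1)/8$. Take $\Lambda_1=\Lambda_2=\{1,2\}$, identify vectors supported there with
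points of $\R^2$, and set
\[
  v_1^*=(\tfrac14+\tau,\tfrac14-\tau),\quad v_2^*=(\tfrac14-\tau,\tfrac14+\tau),\quad
  T=\lceil2c^{-2}n\log N\rceil,\quad\lambda=C\sigma_{\max}\eps .
\]
The singular values of $V^*$ are $1/2$ and $2\tau$, so $I\preceq\Sigma\preceq\frac43I$. The
entries of $\Sigma-I=\Theta^*\Sigma\Tt$ are $O(1/n)$. For large $n$, the assumptions of CHK thus
hold with $\gamma=\alpha=1/2$, $\tau_0=1/8$, $\sigma_{\min}=1$, $\sigma_{\max}=\kappa=4/3$ and
$a_0=4\tau^2$. So does \eqref{eq:chk}, by the choice of $T$ and because
$\lambda\asymp\eps\asymp n^{-1/2}$. Put $\rho=\|v_1^*-v_2^*\|=\sqrt8\,\tau$.

\emph{Many nodes of $C_1^*$ look like members of $C_2^*$.} Let
$x_i=\sqrt n\,(\Ah_{1i},\Ah_{2i})$, and let $\Gamma$ be the empirical second moment matrix of
$(Y_{1t},Y_{2t})_{t<T}$. By Lemma~\ref{lem:dev}, both $\Gamma$ and the corresponding block of
$\Sh$ tend to $I_2$ in probability. The innovations of nodes $1$ and $2$ determine the paths of
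these two nodes. Given those innovations, the $x_i$ with $i\in C_1^*\setminus\{1,2\}$ are
independent with law $\mathcal N(\Gamma v_1^*,\,n\Gamma/(T-1))$. Call $i$ \emph{misleading} if
$\|x_i-v_2^*\|\le\rho/4$. This disc lies within $5\rho/4$ of $v_1^*$. Bounding the Gaussian
density on it from below, we see that for $\Gamma$ near $I_2$ and large $n$ each such $i$ is
misleading with probability at least $\exp(-\rho^2T/n)\ge N^{-1/4}/2$. So, with probability
tending to one, $C_1^*$ contains at least $\sqrt n$ misleading nodes.

\emph{An accurate clustering can be improved.} Suppose that $\hat\CC$ and
$\hat V=\hat V_{\hat\CC,\lambda}$ achieve the exact support and the bound \eqref{eq:chkbound},
which here is $O(n^{-1/2})$. Then all but $O(1)$ rows of $Z_{\hat\CC}\hat V^\T$ are within
$\rho/(3\sqrt n)$ of the true rows, while the two distinct true rows are $\rho/\sqrt n$ apart.
After relabeling, therefore, only $O(1)$ nodes are misplaced, and $\hat v_j\to v_j^*$. In
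particular $\hat C_1$ contains a misleading node $i$.

Write $\hat z_j=z_{\hat C_j}$. Moving $i$ to $\hat C_2$ changes $\hat z_1$ and $\hat z_2$ by
\[
  \frac{1+o(1)}{2n}\,\hat z_1-\frac{1+o(1)}{\sqrt n}\,e_i
  \qquad\text{and}\qquad
  -\frac{1+o(1)}{2n}\,\hat z_2+\frac{1+o(1)}{\sqrt n}\,e_i .
\]
Optimality of $\hat v_j$ under scaling gives
$\hat v_j^\T\Ah\hat z_j=q(\hat v_j)+\lambda\|\hat v_j\|_1\to\|v_j^*\|^2$, and this limit is the
same for $j=1,2$. Also $(v_1^*-v_2^*)^\T v_2^*=-\rho^2/2$. With $\hat V$ held fixed, the move
thus changes $R_\lambda$ by
\[
  \frac{(v_1^*-v_2^*)^\T x_i+o(1)}{n}\le\frac{-\rho^2/4+o(1)}{n}<0 .
\]
The $o(1)$ terms are uniform in $\hat\CC$ and $i$, so no such $\hat\CC$ is locally optimal.

\end{document}
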